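\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\mlp}{\mathsf{MLP}}
\newcommand{\agg}{\mathrm{AGG}}
\newcommand{\atp}{\mathrm{atp}}

\title{On the Expressive Power of GNN Derivatives:\\ A Proof Without Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivatives of a Message Passing Neural Network (MPNN) reveal graph structure that the network itself cannot detect. Eitan et al.\ showed that $k$-HOD-GNN, an architecture built on these derivatives, approximates every $k$-OSAN subgraph GNN on any finite set of graphs. Their proof chains several approximations around a truncated Taylor series. We give a shorter proof in which nothing is approximated. Finitely many analytic functions are told apart by finitely many derivatives at one point, so the outputs on marked graphs can be looked up from the derivatives on the unmarked graph. The argument needs only the identity theorem and a Vandermonde determinant. It yields exact equality, and it applies to every non-polynomial real-analytic activation, including SiLU and $\tanh$. We also prove the theorem's two consequences, on homomorphism counts and on the folklore $k$-WL test, directly.
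\end{abstract}

\section{Introduction}

MPNNs distinguish no more graphs than the Weisfeiler--Leman (WL) test \cite{morris,xu}. A standard remedy is to mark a few nodes before message passing begins \cite{papp}. A $k$-OSAN model \cite{qian} does this for every $k$-tuple of nodes and pools the results.

Eitan et al.\ \cite{eitan} proposed another remedy. Their High-Order Derivative GNN ($k$-HOD-GNN) runs an MPNN on the unmarked graph and learns from its derivatives with respect to the features of $k$ nodes at a time. Their main theorem says that this loses nothing: on a finite set of graphs, $k$-HOD-GNN approximates any $k$-OSAN model arbitrarily well. As a consequence, it counts homomorphisms from $k$-apex forests and separates some graphs that folklore $k$-WL does not.

\paragraph{Our approach.} We start from the same observation as \cite{eitan}: a marked output is a value of an analytic function whose derivatives at the origin are available to the model. The proof in \cite{eitan} \emph{computes} this value from the derivatives, up to an error. We show only that the derivatives \emph{determine} it, which is immediate from the identity theorem. On a finite set of graphs this is enough, because a multilayer perceptron (MLP) can store any finite table.

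\paragraph{Our contributions.} (1) We give a short proof of the main theorem of \cite{eitan} with no error estimates and no universal approximation theorem. (2) The same proof gives exact equality and removes the need for an infinite radius of convergence. (3) We include direct proofs of the two consequences, so that no earlier expressivity result is assumed.

\section{Preliminaries and Previous Work}

\paragraph{Notation.} A graph $G=(A,X)$ is finite, simple and undirected. It has adjacency matrix $A$, node features $X\in\R^{n\times d}$ with $n,d\ge1$, node set $V(G)$ and neighborhoods $\gN(v)$. We write $\oplus$ for concatenation, $\lms\cdot\rms$ for multisets, and $E_{ij}$ for the matrix whose only nonzero entry is a $1$ in position $(i,j)$. Throughout, $k\ge1$, and $\sigma:\R\to\R$ is real analytic and not a polynomial. A \emph{$\sigma$-MLP} is an MLP with activation $\sigma$ and an affine output layer.

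\paragraph{MPNNs.} An MPNN starts from $h_v=X_v$ and applies finitely many layers
\begin{equation}\label{eq:layer}
h_v\leftarrow\Lambda\big(h_v,\lms h_w:w\in\gN(v)\rms\big).
\end{equation}
To output a graph-level vector, it ends with a readout, which is a function of $\lms h_v:v\in V(G)\rms$. We allow arbitrary functions as layers and readouts, so every aggregation rule is included. A \emph{$\sigma$-MPNN} is the special case with layers $\mlp(h_v,\sum_{w\in\gN(v)}h_w)$ and readout $\mlp(\sum_v h_v)$, where all MLPs are $\sigma$-MLPs. A layer may ignore the neighbors and act on each node separately.

\paragraph{Subgraph GNNs.} We use the formulation of $k$-OSAN in \cite[Definition E.2]{eitan}. For $\vu\in V(G)^k$, the marking $e^{\vu}\in\{0,1\}^{n\times k}$ has $e^{\vu}_{v,j}=1$ exactly when $v=u_j$. A $k$-OSAN model $\Psi$ is given by a node-level MPNN $\gM$, a multiset function $\agg$ and a graph-level MPNN $\gT$. It computes
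\begin{equation}\label{eq:osan}
\begin{gathered}
H_G[v,\vu]=\gM(A,X\oplus e^{\vu})_v,\qquad
h^{\mathrm{sub}}_v=\agg\big(\lms H_G[v,\vu]:\vu\in V(G)^k\rms\big),\\
\Psi(G)=\gT(A,h^{\mathrm{sub}}).
\end{gathered}
\end{equation}

\paragraph{Derivatives of MPNNs.} The only earlier proof we know that derivatives simulate $k$-OSAN is the original one \cite[Appendix E.2]{eitan}. Section~\ref{sec:theory} compares it with ours. The tools we use are standard, and Appendix~\ref{apx:prev} gives their sources.

\section{Method}

\subsection{Motivation}

Suppose that we know the derivatives of an analytic function $f$ at $0$ and want the value $f(1)$. Summing the Taylor series requires convergence, which already fails for $f(y)=\tanh(2y)$. Even when the series converges, truncating it leaves an error that must be carried through the rest of the network.

Now suppose that $f$ belongs to a known finite list. Any two different functions on the list differ in some derivative at $0$. Finitely many derivatives therefore identify $f$, and $f(1)$ can be read from a table. A finite set of graphs gives just such a list, with one function for each choice of a graph, a node and a tuple of nodes to mark.

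\subsection{The $k$-HOD-GNN architecture}\label{sec:architecture}

We recall the general architecture from \cite[Appendix C]{eitan}. A $k$-HOD-GNN model $\Phi$ processes $G=(A,X)$ as follows.

\paragraph{Steps 1 \& 2.} A base MPNN $\widehat\gM$ computes node features $h=\widehat\gM(A,X)$. For a hyperparameter $m$, the derivative tensor assigns to each $v\in V(G)$ and $\vu\in V(G)^k$ the vector
\begin{equation}\label{eq:tensor}
D_G[v,\vu]=\bigg(\Big[\prod_{i=1}^d\prod_{j=1}^k\Big(\frac{\partial}{\partial X_{u_j,i}}\Big)^{\alpha_{ij}}\Big]h_v\bigg)_{\alpha\in\{0,\dots,m-1\}^{d\times k}}.
\end{equation}
A tensor $D^{\mathrm{out}}_G$ is defined in the same way from a readout of $h$.

\paragraph{Step 3.} Two encoders produce the node features\footnote{Section 3.3 of \cite{eitan} applies one more MLP to this concatenation. By Lemma~\ref{lem:tables}(a), that MLP can be chosen to fix the finitely many vectors that occur, so our proof covers both versions.}
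\[
h^{\mathrm{der}}_v=h_v\oplus U^{\mathrm{out}}(D^{\mathrm{out}}_G)_v\oplus U^{\mathrm{node}}(D_G)_v .
\]
Here $U^{\mathrm{out}}$ and $U^{\mathrm{node}}$ are Invariant Graph Networks (IGNs) \cite{maron} of orders $k$ and $k+1$. They are compositions of permutation-equivariant affine maps and entrywise activations. We need only $U^{\mathrm{out}}=0$ and
\begin{equation}\label{eq:encoder}
U^{\mathrm{node}}(D_G)_v=\rho\Big(\sum_{\vu\in V(G)^k}\phi\big(D_G[v,\vu]\big)\Big)
\end{equation}
with $\sigma$-MLPs $\phi,\rho$. This is a $(k+1)$-IGN, since affine maps of the channels and summation over $\vu$ are equivariant.

\paragraph{Step 4.} A downstream MPNN $\widehat\gT$ returns $\Phi(G)=\widehat\gT(A,h^{\mathrm{der}})$.

\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Expressive power.} The following is Theorem 4.1 of \cite{eitan}, with equality in place of approximation. Appendix~\ref{apx:proofs} contains the formal statement and its full proof.

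\begin{theorem}[informal]\label{thm:informal}
With any non-polynomial real-analytic activation, $k$-HOD-GNN reproduces any $k$-OSAN model exactly on any finite set of graphs. On such a set it can count homomorphisms from any $k$-apex forest. It also separates a pair of graphs that folklore $k$-WL does not.
\end{theorem}

\paragraph{Comparison with the original proof.} The proof in \cite{eitan} first approximates the base MPNN by one whose activation has infinite radius of convergence. It then compresses inputs and outputs to scalars using autoencoders. Next it truncates a Taylor series in $k^2$ variables, and has the encoder rebuild the weights of this series from the equality pattern of the indices. Finally, it approximates the aggregation using the universality theorem for DeepSets. Each approximation relies on the continuity of all later stages.

Our proof replaces the Taylor series, its truncation and its weights by one application of the identity theorem. It needs no dimension reduction and no separate treatment of tuples with repeated nodes. The base MPNN, the encoder and the downstream MPNN all come from one elementary lemma on finite tables, which we prove.

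Several hypotheses disappear along with these steps. The model $\Psi$ need not be continuous. The input of $\Phi$ need not be padded with $k$ marking channels. The activation may be $\tanh$, softplus or SiLU, none of which has infinite radius of convergence. SiLU is the analytic activation used in the experiments of \cite{eitan}.

\section{Conclusion}

Derivatives simulate node marking because they identify how an analytic network responds to every change in the features of the chosen nodes. On finitely many graphs, this identification already gives an exact simulation.

\paragraph{Limitations and Future Work.} As in \cite{eitan}, the model depends on the finite set of graphs, and no explicit bound on the derivative order $m$ is obtained. Our networks store tables and may be very wide. We do not revisit the separate results of \cite{eitan} on random walk encodings, sparse encoders and running time. It would be interesting to determine the least order $m$ that suffices for graphs with $n$ nodes.

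\appendix

\section{Previous Work}\label{apx:prev}

\paragraph{Finite tables.} Lemma~\ref{lem:tables} is standard. Part (a) is a case of \cite[Theorem 5.1]{pinkus}, and we prove it by differentiating in a weight, as in \cite{leshno}. Encoding multisets by sums goes back to \cite{zaheer,xu}. Prescribing a GNN on finitely many arguments, and reducing representation to separation on a finite domain, are familiar from \cite{chen,grohe}.

\paragraph{Analyticity and separation.} Viewing a marking as an analytic perturbation of the input is the idea of \cite{eitan}. Amir et al.\ \cite{amir} use analyticity in the \emph{weights} to separate multisets and graphs with finitely many measurements. Identifying a system by the derivatives of its output is a classical idea in nonlinear observability \cite{hermann}. Our contribution is to use this kind of identification in place of the Taylor approximation in \cite{eitan}.

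\paragraph{Counting and the WL hierarchy.} The two parts of Corollary~\ref{cor:main} were established for subgraph GNNs by Zhang et al.\ \cite[Theorem 3.8]{zhang} and Qian et al.\ \cite{qian}, and \cite{eitan} deduces the corollary by citing them. The same deduction is available here. We write out proofs only to be self-contained. They use the usual recursion for tree homomorphisms, together with the graphs and twist-moving argument of Cai, F\"urer and Immerman \cite{cfi}, in the variant of \cite{furer,roberson}.

\section{Extended Theoretical Analysis}

\subsection{Definitions}

\begin{definition}[Analytic function]
A map $f:\R^p\to\R^q$ is \emph{(real) analytic} if every point has a neighborhood on which $f$ is given by a convergent power series.
\end{definition}

We use two textbook facts \cite{krantz}. Sums and compositions of analytic maps are analytic. Two analytic maps on $\R^p$ whose partial derivatives of all orders $\ge0$ agree at $0$ are equal (the \emph{identity theorem}).

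The next two definitions are needed only for the corollary.

\begin{definition}[Apex forest]
A graph $F$ is a \emph{$k$-apex forest} if deleting some set of at most $k$ nodes leaves no cycle. We write $\hom(F,G)$ for the number of maps $V(F)\to V(G)$ that send edges to edges.
\end{definition}

\begin{definition}[Folklore $k$-WL]
The atomic type $\atp$ of a tuple of nodes records the features of its entries and the equalities and adjacencies among them. For $\vu\in V(G)^k$, set $\chi_0(\vu)=\atp(\vu)$ and
\[
\chi_{t+1}(\vu)=\Big(\chi_t(\vu),\lms\big(\atp(\vu,w),\chi_t(\vu[1\leftarrow w]),\dots,\chi_t(\vu[k\leftarrow w])\big):w\in V(G)\rms\Big),
\]
where $\vu[j\leftarrow w]$ is $\vu$ with its $j$-th entry replaced by $w$. The test distinguishes two graphs if their multisets $\lms\chi_t(\vu):\vu\in V(G)^k\rms$ differ for some $t$.
\end{definition}

\subsection{Proofs}\label{apx:proofs}

Theorem~\ref{thm:informal} consists of the following two statements, which imply Theorem E.4 and Corollary E.5 of \cite{eitan}.

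\begin{theorem}[$k$-HOD-GNN simulates $k$-OSAN exactly]\label{thm:main}
Let $\gC$ be a finite set of graphs, $\Psi$ a $k$-OSAN model, and $\sigma:\R\to\R$ a non-polynomial analytic function. There is a $k$-HOD-GNN model $\Phi$, using only the activation $\sigma$ and sum aggregation, such that $\Phi(G)=\Psi(G)$ for all $G\in\gC$.
\end{theorem}

\begin{corollary}\label{cor:main}
(i) For every $k$-apex forest $F$ and finite set of graphs $\gC$, some $k$-HOD-GNN model outputs $\hom(F,G)$ for all $G\in\gC$. (ii) Some $k$-HOD-GNN model separates two non-isomorphic graphs that folklore $k$-WL does not distinguish.
\end{corollary}

\begin{lemma}[Finite tables]\label{lem:tables}
\leavevmode
\begin{enumerate}
\item[(a)] Every map from a finite subset of $\R^p$ to $\R^q$ is the restriction of a $\sigma$-MLP.
\item[(b)] Let $\Lambda$ be a vector-valued function on finitely many pairs $(x,S)$, where $x\in\R^p$ and $S$ is a finite multiset in $\R^p$. Then $\Lambda(x,S)=\rho\big(\phi(x),\sum_{z\in S}\phi(z)\big)$ for some $\sigma$-MLPs $\phi,\rho$. The same holds with $x$ and $\phi(x)$ omitted.
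\item[(c)] On a finite set of graphs, every MPNN agrees with some $\sigma$-MPNN.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a linear functional that sends the points to distinct reals $t_1,\dots,t_N$. It suffices to show that the vectors $(\sigma(at_i+b))_{i=1}^N$, for $a,b\in\R$, span $\R^N$. Suppose $\sum_i\lambda_i\sigma(at_i+b)=0$ for all $a,b$. Differentiating $r$ times in $a$ at $a=0$ gives $\sigma^{(r)}(b)\sum_i\lambda_it_i^r=0$. No $\sigma^{(r)}$ vanishes identically, so $\sum_i\lambda_it_i^r=0$ for all $r\ge0$. The Vandermonde matrix is invertible, so $\lambda=0$.

(b) By (a), let $\phi$ be a one-hot encoding of the vectors that occur as some $x$ or in some $S$. Then $\big(\phi(x),\sum_{z\in S}\phi(z)\big)$ determines $(x,S)$, and (a) provides $\rho$.

(c) Each layer, and the readout, is evaluated on finitely many arguments. By (b), replace it with a nodewise layer $\phi$ followed by a sum and $\rho$.
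\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi$ be as in \eqref{eq:osan}. Below, $G=(A,X)$ ranges over $\gC$, $v$ over $V(G)$ and $\vu$ over $V(G)^k$, so there are finitely many triples $(G,v,\vu)$.

\medskip\noindent\textbf{Step 1: marking is a shift of the input.}
For $y\in\R^k$, let
\[
X^{\vu}(y)=X+\sum_{j=1}^k y_jE_{u_j,1}.
\]
Fix $L>2\max_{G,v}|X_{v,1}|$ and put $c=(L,2L,\dots,2^{k-1}L)$. Row $v$ of $X^{\vu}(c)$ determines $X_v\oplus e^{\vu}_v$: its first entry, divided by $L$ and rounded to the nearest integer, has binary digits $e^{\vu}_{v,1},\dots,e^{\vu}_{v,k}$, and undoing the shift gives $X_v$. This nodewise decoding followed by $\gM$ is an MPNN. Lemma~\ref{lem:tables}(c), applied to the graphs $(A,X^{\vu}(c))$, gives a $\sigma$-MPNN $\widehat\gM$ such that
\[
\widehat\gM\big(A,X^{\vu}(c)\big)_v=H_G[v,\vu]\qquad\text{for all }G,v,\vu.
\]
We take $\widehat\gM$ as the base MPNN.

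\medskip\noindent\textbf{Step 2: the derivatives determine the marked outputs.}
The functions
\[
f_{G,v,\vu}(y)=\widehat\gM\big(A,X^{\vu}(y)\big)_v
\]
are analytic on $\R^k$. By the identity theorem, any two of them that are unequal differ in some partial derivative at $0$. There are finitely many pairs, so we can choose $m$ such that a derivative of order less than $m$ always suffices.

By the chain rule, $\partial/\partial y_j$ acts as $\partial/\partial X_{u_j,1}$, whether or not $\vu$ has repeated entries. Hence the vector $D_G[v,\vu]$ in \eqref{eq:tensor} lists, in fixed positions, all derivatives of $f_{G,v,\vu}$ at $0$ of order less than $m$. Therefore
\[
D_G[v,\vu]=D_{G'}[v',\vu']
\ \Longrightarrow\
f_{G,v,\vu}=f_{G',v',\vu'}
\ \Longrightarrow\
H_G[v,\vu]=H_{G'}[v',\vu'],
\]
where the second implication is evaluation at $y=c$.

\medskip\noindent\textbf{Step 3: the remaining networks are tables.}
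By Step 2 and \eqref{eq:osan}, $h^{\mathrm{sub}}_v$ is a function of the multiset $\lms D_G[v,\vu]:\vu\in V(G)^k\rms$, and this function is the same for all $G$ and $v$. Lemma~\ref{lem:tables}(b) gives an encoder \eqref{eq:encoder} with $U^{\mathrm{node}}(D_G)_v=h^{\mathrm{sub}}_v$. Put $U^{\mathrm{out}}=0$. The MPNN that keeps only the last block of $h^{\mathrm{der}}_v$ and then applies $\gT$ outputs $\gT(A,h^{\mathrm{sub}})=\Psi(G)$. By Lemma~\ref{lem:tables}(c), it agrees on the graphs $(A,h^{\mathrm{der}})$ with a $\sigma$-MPNN, which we take as $\widehat\gT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) By Theorem~\ref{thm:main}, it suffices to compute $\hom(F,\cdot)$ with a model of the form \eqref{eq:osan}.

Suppose first that $F$ is connected. Choose nodes $s_1,\dots,s_k$, possibly repeated, whose deletion leaves a forest, and extend this forest to a spanning tree of $F$. Each edge outside the tree can be written as $\{x,s_j\}$. For each such edge, attach to $x$ one new leaf and call it a copy of $s_j$. We also count $s_j$ as a copy of itself. Call the resulting tree $R$. The homomorphisms $F\to G$ with $s_j\mapsto u_j$ for all $j$ correspond bijectively to the homomorphisms $R\to G$ that send every copy of $s_j$ to $u_j$ for all $j$.

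Root $R$ at a node $o$. Let $C^{\vu}_x(v)$ count the homomorphisms from the subtree rooted at $x$ that obey this constraint and send $x$ to $v$. Then
\[
C^{\vu}_x(v)=\prod_{j:\ x\text{ is a copy of }s_j}e^{\vu}_{v,j}\ \cdot\prod_{x'\text{ child of }x}\ \sum_{w\in\gN(v)}C^{\vu}_{x'}(w).
\]
Layers of the form \eqref{eq:layer} on $(A,X\oplus e^{\vu})$ can append these numbers to the node features, working from the leaves up. Summing in $\agg$ and in the readout gives $\sum_v\sum_{\vu}C^{\vu}_o(v)=\hom(F,G)$. If $F$ is disconnected, treat its components in separate channels and multiply their totals in the readout.

\medskip
(ii) Let $r=k+2$. The clique $K_r$ is a $k$-apex forest. By (i), it suffices to find two graphs that folklore $k$-WL does not distinguish and of which exactly one contains $K_r$.

For $b\in\mathbb F_2$, the graph $G_b$ has constant features. Its nodes are the pairs $(i,x)$ with $1\le i\le r$, $x\in\mathbb F_2^r$ and $x_i=0$, such that $\sum_jx_j$ equals $b$ if $i=1$ and $0$ otherwise. We call $i$ the \emph{class} of the node. Nodes $(i,x)$ and $(j,x')$ are adjacent when $i\ne j$ and $x_j=x'_i$. The nodes $(i,0)$ form an $r$-clique in $G_0$. An $r$-clique in $G_1$ would give the rows of a symmetric matrix over $\mathbb F_2$ with zero diagonal and entry sum $1$, which is impossible.

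For $p\ne q$, call $Z\in\mathbb F_2^{r\times r}$ a \emph{$\{p,q\}$-twist} if it has zero diagonal, row sums $(1,0,\dots,0)$, and $Z+Z^\top=E_{pq}+E_{qp}$. For example, $E_{12}$ is a $\{1,2\}$-twist. A twist with rows $Z_i$ defines a bijection $\pi_Z(i,x)=(i,x+Z_i)$ from $V(G_0)$ to $V(G_1)$. This bijection preserves the atomic type of every tuple that misses class $p$ or class $q$. We claim that
\[
\chi_t(\vu)=\chi_t(\pi_Z\vu)\quad\text{whenever $Z$ is a $\{p,q\}$-twist and $\vu\in V(G_0)^k$ misses class $p$ or class $q$.}
\]
The case $t=0$ was just noted. Assume the claim for $t$, and say that $\vu$ misses class $p$. Since $r=k+2$, it also misses a class $q'\ne p$. The matrix $Z'=Z+E_{pq}+E_{pq'}$ is a $\{p,q'\}$-twist that agrees with $Z$ outside row $p$, so $\pi_{Z'}\vu=\pi_Z\vu$. For every node $w$, the tuple $(\vu,w)$ misses class $p$ or class $q'$. Thus $\pi_{Z'}$ preserves $\atp(\vu,w)$ and, by induction, $\chi_t(\vu)$ and each $\chi_t(\vu[j\leftarrow w])$. As $\pi_{Z'}$ is a bijection, the claim holds for $t+1$.

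In particular, some tuple of $G_0$ and some tuple of $G_1$ have equal colors in every round. The color $\chi_{t+k}$ of a single tuple determines the multiset of colors $\chi_t$ of all $k$-tuples, by replacing its $k$ entries one at a time. Hence the test does not distinguish $G_0$ from $G_1$.
\end{proof}

\end{document}
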